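# Convergence of Minimal Representation Estimates by a Series of Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract:**

A statistical model can be selected by minimizing its size in bits plus the negative log likelihood of the data. Segen and Sanderson showed that, for a stationary ergodic source and Markov models, the selected model either settles among the best approximations to the source or has unbounded size. The known proofs rest on the pointwise ergodic theorem, which is equivalent to the result. This paper gives a short proof without it. The likelihood ratios of two models are added up, and one application of monotone convergence shows that the sum is finite. Zero probabilities need no separate case, and the assumption of finite entropy can be dropped.

**Table of Contents**

1. Introduction
2. The Representation Criterion
3. Limiting Properties of $q_n^*$
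4. Infinite Divergences
5. Applications

## 1 Introduction

The models available to an investigator seldom include the process that generated the data. A selection rule can then be asked only to find the best approximation on offer. Segen and Sanderson [14] established this property for the minimal representation criterion, a rule also introduced by Rissanen [13]. Their report labels no statement a theorem. We take as its main theorem the asymptotic result it announces as new, namely its Lemma 4 together with the companion Lemmas 5 and 6.

The conventional proof averages the log likelihood. In [14], models that forbid a possible word are eliminated first. For the others, Birkhoff's ergodic theorem [2] gives the limit of the averaged log likelihood ratio, and a linear gap is shown to overtake the difference in model size. Convergence of averaged log likelihoods also underlies the work on incorrect models by Berk [1], Shalizi [15], and Douc and Moulines [7].

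Such a proof looks short because the citation does the work. We show in Section 5 that the two-model case of the result already implies Birkhoff's theorem for every ergodic system. A fair comparison must therefore count the proof of that theorem.

Short proofs of it have been given by Keane and Petersen [12] and Chin [4], and for independent variables by Curien [5] and by Diskin and Kireeva [6]. The shortest we know, and the closest to this paper, is Garsia's argument [9] in the forms given by Katok and Hasselblatt [11, Theorem 4.1.2] and Fitzsimmons [8]. It compares the running maximum of the partial sums with its own shift and takes expectations. We borrow that comparison.

The change made here is to apply it to the logarithm of a *sum of likelihood ratios*. A finite maximum shows only that the ratios are bounded. That does not overcome a difference in model size, so an auxiliary drift $\epsilon$ must be added. A finite sum shows at once that the ratios tend to zero, which is exactly what the criterion needs. The resulting proof has no averages, maximal inequality, truncation, auxiliary $\epsilon$, or separate treatment of forbidden words.

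The series itself is familiar. It is called a perpetuity, and its convergence is usually deduced from the ergodic theorem, as in Brandt [3]. Its recursion also occurs in change detection [16]. Our contribution is the direct proof of convergence, which we have not seen elsewhere, and its use for model selection.

Section 2 describes the criterion. Section 3 contains the whole proof of the theorem. Section 4 settles a convention left implicit in [14], and Section 5 gives the relation to the ergodic theorem.

## 2 The Representation Criterion

The observations $x^n=x_1,\dots,x_n$ take values in a finite or infinite set of integers. Logarithms are to base 2. Each model $q\in Q$ has a distribution $P_q$ and a size $s(q)$ in bits. As in [14], only finitely many models have size below any given bound, so $Q$ is countable, and every finite word has positive probability under some model.

The *minimal representation estimate* $q_n^*$ is any minimizer of

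$$r(q,x^n)=s(q)-\log P_q(x^n).$$

A minimizer exists, since $r(q',x^n)$ is finite for some $q'$ and only finitely many $q$ have $s(q)\le r(q',x^n)$.

The criterion is motivated by Lemma 1 of [14], which interprets $r$ as a program length. That lemma is not used below. For completeness we note that the classical interval coding idea of Gilbert and Moore [10] proves it without the theorem of Chaitin quoted in [14].

**Lemma 1**

Suppose that $h(q,y)=\lceil-\log P_q(y)\rceil\in\{0,1,\dots,\infty\}$ is computable, and that $n$ and $q$ have effective self-delimiting codes of lengths $s(n)$ and $s(q)$. Then the triples $(n,q,x^n)$ with $P_q(x^n)>0$ correspond one-to-one, computably in both directions, to a set of programs for a universal machine. The program for $(n,q,x^n)$ prints $x^n$ and has length $D+s(n)+s(q)+h(q,x^n)$, where $D$ is a constant.

**Proof**

Enumerate the words $y$ of length $n$ with $h(q,y)<\infty$. Starting at 0, lay half-open intervals of lengths $2^{-h(q,y)}\le P_q(y)$ end to end in $[0,1)$. Each contains a dyadic interval of half its length. Encode $y$ by the $h(q,y)+1$ digits naming the leftmost such interval. Disjointness makes this computable code prefix-free.

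The program consists of a fixed decoder followed by the codes of $n$, $q$ and $x^n$. The decoder generates the codewords in turn until one matches its input. The one extra digit is counted in $D$. Reading $n$ and $q$ and running the decoder recovers the triple. ∎

## 3 Limiting Properties of $q_n^*$

From now on we make two assumptions.

1. The true distribution $P$ is stationary and ergodic. That is, the shift $T$ preserves $P$, and every event invariant up to a null set has probability 0 or 1.
2. Each $P_q$ is stationary and Markov of some finite order.

Expectations and the abbreviation a.s. refer to $P$. Conditional probabilities are ratios of word probabilities, with $0/0=0$. If $k$ is at least the order of $q$, assumption 2 gives

$$P_q(x^{k+n})=P_q(x^k)\prod_{i=1}^{n}P_q(x_{i+k}\mid x_i,\dots,x_{i+k-1}).\tag{1}$$

**Definition**

Let

$$u_{q,k}=\frac{P_q(x_{k+1}\mid x^k)}{P(x_{k+1}\mid x^k)},\qquad I_k(q)=-E\log u_{q,k},\qquad I(q)=\lim_{k\to\infty}I_k(q).$$

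The set $B$ of *best models* consists of the minimizers of the divergence $I$ on $Q$.

The next lemma only checks that this definition makes sense.

**Lemma 2**

The function $\log^+u_{q,k}$ is integrable, and $I_k(q)$ and $I(q)$ exist in $[0,\infty]$.

**Proof**

Summing over $x_{k+1}$ for fixed $x^k$ gives $Eu_{q,k}\le1$. Since $\ln u\le u-1$, the function $\log^+u_{q,k}$ is integrable and $I_k(q)\ge0$.

If $k$ is at least the order of $q$, then $u_{q,k+1}\le(u_{q,k}\circ T)\,v$, where

$$v=P(x_{k+2}\mid x_2,\dots,x_{k+1})\,/\,P(x_{k+2}\mid x^{k+1}).$$

In the same way $Ev\le1$, so $E\log v\le0$. Hence $I_{k+1}(q)\ge I_k(q)$, and the limit exists. ∎

By (1), the likelihood ratio of two models is, up to an initial factor, a product of shifts of one function. The following lemma about such products is the main step.

**Lemma 3**

Let $\rho\ge0$ be a finite measurable function with $E\log^+\rho<\infty$ and $-\infty\le E\log\rho<0$. Put $\rho_i=\rho\circ T^{i-1}$. Then

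$$Z=1+\rho_1+\rho_1\rho_2+\rho_1\rho_2\rho_3+\cdots<\infty\quad\text{a.s.}$$

**Proof**

The partial sums satisfy

$$Z_0=1,\qquad Z_{n+1}=1+\rho\cdot(Z_n\circ T).$$

Each $\log Z_n$ is integrable, because $1\le Z_n\le\prod_{i\le n}(1+\rho_i)$.

The event $\{Z=\infty\}$ is contained in $\{Z\circ T=\infty\}$, which has the same probability. By ergodicity this probability is 0 or 1. Suppose it is 1. Since $Z_{n+1}\ge Z_n$, and $Z_n\circ T$ has the same distribution as $Z_n$,

$$0\;\le\;E\log\frac{Z_{n+1}}{Z_n\circ T}\;=\;E\log\Big(\rho+\frac1{Z_n\circ T}\Big)\;\longrightarrow\;E\log\rho\;<\;0 .$$

The limit holds by monotone convergence, as the integrands decrease to $\log\rho$ from the integrable function $\log(\rho+1)$. This is a contradiction. ∎

We can now prove the main result. Parts (i), (ii) and (iii) contain Lemmas 4, 5 and 6 of [14], respectively.

**Theorem**

Under assumptions 1 and 2, almost surely every model that is selected infinitely often belongs to $B$. Consequently:

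(i) If $s$ is bounded on $Q$, then $B$ is nonempty and, a.s., $q_n^*\in B$ for all large $n$.

(ii) If $B$ is empty, then $s(q_n^*)\to\infty$ a.s.

(iii) Almost surely, if the sequence $s(q_n^*)$ is bounded, then $B$ is nonempty and $q_n^*\in B$ for all large $n$. This remains true when $P$ is drawn at random from a class of stationary ergodic distributions.

**Proof**

Let $q\notin B$, and choose $p$ with $I(p)<I(q)$. Fix $k$, at least the order of both models, such that $I_k(p)<I_k(q)$. Since $I_k(p)$ is finite, $\log u_{p,k}$ is integrable, and in particular $P_p(x^{k+1})>0$ a.s. Thus

$$\rho=\frac{u_{q,k}}{u_{p,k}}=\frac{P_q(x_{k+1}\mid x^k)}{P_p(x_{k+1}\mid x^k)}$$

is defined a.s., with $E\log^+\rho<\infty$ and $E\log\rho=I_k(p)-I_k(q)<0$. The terms of a convergent series tend to zero, so (1) and Lemma 3 give

$$\frac{P_q(x^{k+n})}{P_p(x^{k+n})}=\frac{P_q(x^k)}{P_p(x^k)}\,\rho_1\cdots\rho_n\longrightarrow0\quad\text{a.s.}$$

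Whenever $q$ is selected, this ratio is at least $2^{s(q)-s(p)}$. Hence $q$ is a.s. selected only finitely often. Since $Q$ is countable, the first assertion follows.

For each integer $M$, only finitely many models have size at most $M$. Therefore, almost surely,

$$\text{for every }M\text{ and all sufficiently large }n,\qquad q_n^*\in B\ \text{ or }\ s(q_n^*)>M.$$

This gives (i), (ii) and (iii). For random $P$, apply (iii) conditionally on $P$. ∎

The proof uses neither finite entropy of the source nor ergodicity of the models, and ties may be broken in any way. It also covers estimates that minimize $r$ only to within a constant $C$, such as minimizers of the program length in Lemma 1. The threshold is then $2^{s(q)-s(p)-C}$.

## 4 Infinite Divergences

We have allowed $I(q)=\infty$, whereas the proofs in [14] treat an infinite divergence as undefined. The two conventions give the same set $B$ whenever some model has finite divergence. It remains to consider the case where $I$ is infinite on all of $Q$ and $B$ is declared empty.

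**Finite alphabet.** Here the theorem holds under that convention too. Fix $q$, and let $c$ be its smallest positive transition probability. If $P_q$ were positive on every word of positive $P$-probability, we would have $u_{q,k}\ge c$ a.s. for large $k$, and so $I(q)\le-\log c<\infty$. Hence some word $w$ has $P(w)>0=P_q(w)$.

By ergodicity $w$ a.s. occurs in the data. From then on $P_q(x^n)=0$, and $q$ is never selected. Thus a.s. every model is selected finitely often, and $s(q_n^*)\to\infty$. This proves (ii) and (iii), and shows that the hypothesis of (i) cannot hold in this case.

**Infinite alphabet.** Here the value $\infty$ must be admitted for the statement to be true. Take independent integer observations with $P(j)\propto1/(1+j^2)$, and a single model, also independent, with $P_q(j)=2^{-|j|}/3$. The entropy is finite, but $I(q)=\infty$ because $E|x_1|=\infty$. Declaring $B$ empty would make both (i) and (ii) false.

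## 5 Applications

The two applications below support the claim that the ergodic theorem carries the whole difficulty of the conventional proof.

**1. Ergodic averages**

The proof of Lemma 3 is valid for any ergodic transformation preserving a probability measure. Let $f$ be integrable, let $S_n=\sum_{i<n}f\circ T^i$, and take $c>Ef$. The lemma with $\rho=2^{f-c}$ gives $S_n-cn\to-\infty$ a.s. Hence $\limsup S_n/n\le Ef$ a.s. The same argument for $-f$ yields $S_n/n\to Ef$ a.s., which is Birkhoff's theorem for ergodic systems.

**2. Choice between two geometric laws**

The same conclusion follows from the bare statement (i). Let the observations be stationary and ergodic, with values in $\{0,1,2,\dots\}$ and finite mean $m$. Such a source has finite entropy, so it meets the hypotheses of [14].

Take two independent models of equal size, of the form $P_\theta(j)=(1-\theta)\theta^j$, with rational parameters $0<\theta<\eta<1$. Put

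$$a=\log\frac\eta\theta>0,\qquad c=\frac1a\log\frac{1-\theta}{1-\eta}.$$

Both divergences are finite. Writing $\bar x_n$ for the sample mean, we have

$$r(\theta,x^n)-r(\eta,x^n)=an(\bar x_n-c),\qquad I(\theta)-I(\eta)=a(m-c).$$

By (i), almost surely $\bar x_n\ge c$ for all large $n$ if $m>c$, and $\bar x_n\le c$ for all large $n$ if $m<c$. These countably many thresholds $c$ are dense in $(0,\infty)$, since $c\to\theta/(1-\theta)$ as $\eta\downarrow\theta$. Hence $\bar x_n\to m$ a.s.

For an integrable $f\ge0$ on any ergodic system, apply this to $x_i=\lfloor Nf\circ T^{i-1}\rfloor$, divide by $N$, and let $N\to\infty$. Taking positive and negative parts then gives Birkhoff's theorem for every integrable $f$.
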